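# OPTIMAL ROBUSTNESS FOR THE ROBBINS–MONRO ALGORITHM WITH A NEW TRUNCATION AND RESTARTING RULE

Claude

*Autonomous unpublished manuscript*

A continuous function $h:R^m\to R^m$ is measured at the current estimate $x_n$, with errors satisfying

$$\limsup_{n\to\infty}\frac1n\Big\|\sum_{i=1}^n\xi_{i+1}\Big\|\le\varepsilon .$$

We give a truncation and restarting rule for the Robbins–Monro (RM) algorithm with step-size $1/n$. The rule contains a grid search and uses no knowledge of $h$ or $\varepsilon$. We prove that the iterates are bounded and

$$\limsup_{n\to\infty}\|h(x_n)\|\le\varepsilon$$

whenever $\varepsilon<\varepsilon^*(h)$, a threshold defined by the Brouwer degree. No Liapunov function is needed. For each $h$, neither the bound nor the threshold can be improved by a deterministic procedure that measures at its current estimate and meets a consistency requirement for errors that eventually vanish. We also find the exact worst-case error of the algorithm of Chen, Guo and Gao, under their Liapunov condition and for small $\varepsilon$. For one polynomial $h$ this error is infinite for every $\varepsilon>0$, while the error of the new rule is at most $\varepsilon$.

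stochastic approximation * randomly varying truncation * optimal robustness * Brouwer degree * differential inclusion

## 1. Introduction

The RM algorithm [1] seeks a zero of a function $h$ from noisy measurements. Chen and Zhu [2] freed it from growth and boundedness assumptions by restarting it whenever it leaves a ball, which is then enlarged. Chen, Guo and Gao [3] studied this scheme with step-size $1/n$ when $h$ has a global Liapunov function. Extending a result of Clark [4], they showed that it converges exactly when the averages of the errors tend to zero. Their main theorem concerns averages whose norms have a small upper limit $\varepsilon$, and it bounds the limiting estimation error by a function $g(\varepsilon)$ that vanishes with $\varepsilon$. The function $g$ is constructed for a fixed sample and depends on the last truncation bound. No optimality is claimed for $g$ or for the range of $\varepsilon$.

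Expanding truncations were developed further in [5–8]. Persistent errors have been treated in [5] and, by the differential inclusion method of [9], in [10–12]. Tadić and Doucet [10] consider gradient fields and iterates that remain in a compact set $Q$. For an analytic potential they obtain $\limsup\|h(x_n)\|\le L_Q\sqrt\varepsilon$. Nguyen and Yin [11] place the limit points in the chain recurrent set of an enlarged inclusion. Paul, Shenoy and Mahindrakar [12] obtain a neighbourhood of the zero under input-to-state stability. These are upper bounds for a given recursion, and they depend on the dynamics of $\dot x=h(x)$.

In this paper we determine how much robustness is attainable for a given $h$. We keep the RM recursion and the noise condition of [3], but change the truncation regions and the choice of restarting points. For $\varepsilon<\varepsilon^*(h)$, all limit points then lie in $\{\|h\|\le\varepsilon\}$ (Theorem 1). Any consistent deterministic procedure can be driven to any point of this set, and can be made unbounded when $\varepsilon\ge\varepsilon^*(h)$ (Theorem 2). If the zero is unique and linearly stable and the averaged error is $o(1/\log n)$, the new algorithm is eventually the ordinary RM recursion (Theorem 3). For the algorithm of [3] itself, under the Liapunov condition and for small $\varepsilon$, we find the least $g$ that is valid for all error sequences (Theorem 4).

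Several ingredients come from earlier work. Subtracting the averaged error from the iterate is a device of [3]. Looking for a small cell whose function values surround the origin goes back to Scarf [13], and Pasupathy and Schmeiser [14] use such polytopes in stochastic root finding. Lemma 3 is a version of the extendability criterion of Franek and Krčál [15]. The proof of Theorem 4 follows the link between limit sets and chain recurrence in [9, 16], with an inclusion adapted to errors that are bounded only in average.

The main difficulty in Theorem 1 is that the points tried during a search are themselves iterates. They too must approach the unknown set $\{\|h\|\le\varepsilon\}$, although the errors may force new searches forever. This requirement resembles generation in the limit [17]. We meet it by the order (5) in which cells are examined.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and inner product, $\|\cdot\|_\infty$ for the maximum norm, and $B_R=\{x:\|x\|\le R\}$.

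## 2. Main results

Throughout, $h:R^m\to R^m$ is continuous, and the measurement made at the estimate $x_n$ is

$$y_{n+1}=h(x_n)+\xi_{n+1},\qquad n\ge1. \tag{1}$$

Put

$$u_1=0,\qquad u_{n+1}=\frac1n\sum_{i=1}^n\xi_{i+1}. \tag{2}$$

If $D$ is bounded and open and $h\ne0$ on $\partial D$, let $\deg(h,D)$ be the Brouwer degree of $h$ on $D$ with respect to $0$. Define

$$\varepsilon^*=\varepsilon^*(h)=\sup\Big\{\min_{\partial D}\|h\|:\ \deg(h,D)\ne0\Big\}\in[0,\infty], \tag{3}$$

with $\sup\emptyset=0$. We use the following conditions.

**A.** $\limsup_{n\to\infty}\|u_n\|\le\varepsilon$, where $0\le\varepsilon<\infty$.

**B.** $h(x^0)=0$, and there is a continuously differentiable $v:R^m\to R$, with gradient $v_x$, such that $v(x^0)=0$, $v(x)\to\infty$ as $\|x\|\to\infty$, and

$$v(x)>0,\qquad \langle h(x),v_x(x)\rangle<0\qquad\text{for }x\ne x^0 .$$

**Remark 1.** These are the conditions of [3], except that one derivative of $v$ suffices here. All our arguments are pathwise. The errors may depend on the iterates in any way, and if a hypothesis on the errors holds a.s., so does the conclusion.

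Condition B implies $\varepsilon^*>0$. Indeed, by a theorem of Krasnosel'skii (see [18]), if a $C^1$ function tends to infinity and has no critical point outside some ball, then its gradient has degree $1$ on large balls. For $x\ne x^0$, the segment from $h(x)$ to $-v_x(x)$ avoids $0$. Hence $h$ has degree $(-1)^m$ on every ball centred at $x^0$, and

$$\varepsilon^*\ge\min_{\|x-x^0\|=r}\|h(x)\|>0\qquad\text{for all } r>0. \tag{4}$$

The inequality $\varepsilon^*>0$ is much weaker than Condition B. It holds as soon as $h$ has one zero with a nonsingular Jacobian, stable or not.

We now define the algorithm. It works in cycles $k=1,2,\dots$, each consisting of a search followed by an RM run. Cycle $k$ begins at a time $s_k$ with an integer bound $\sigma_k$, and it produces a restarting point $p_k$. Initially $s_1=\sigma_1=1$ and $p_0=0$.

*Search.* Divide $[-\sigma_k,\sigma_k]^m$ into closed cubes of side $2^{-k}$, called cells. Examine them in nondecreasing order of the value at their centres of

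$$d_k(x)=\min_{0\le j<k}\Big(\|x-p_j\|+\frac1{j+1}\Big), \tag{5}$$

breaking ties lexicographically. To examine a cell, sample in turn those of its vertices that have not yet been sampled in this cycle. To sample a vertex $q$, starting at time $n$, set $x_i=q$ for $n\le i<(k+1)n$ and compute

$$Y_k(q)=\frac1{kn}\sum_{i=n}^{(k+1)n-1}y_{i+1}. \tag{6}$$

Call a cell *balanced* if $0$ lies in the convex hull of the values of $Y_k$ at its vertices. Stop at the first balanced cell, let $p_k$ be its centre, and put $\sigma_{k+1}=\sigma_k$. If no cell is balanced, put $p_k=0$ and $\sigma_{k+1}=\sigma_k+1$.

*Run.* Let $t_k$ be the first time after the search, and set $x_{t_k}=p_k$. For $n\ge t_k$ put

$$\hat x_{n+1}=x_n+\frac1n\,y_{n+1}, \tag{7}$$

$$r_{k,n}=\frac1{k+\log(n/t_k)},\qquad Q_n=\bigcap_{j=t_k}^n\{x:\|x-x_j\|_\infty\le r_{k,j}\}. \tag{8}$$

If $\hat x_{n+1}$ lies in the box $Q_n$, set $x_{n+1}=\hat x_{n+1}$. Otherwise a *truncation* occurs, and cycle $k+1$ begins at $s_{k+1}=n+1$.

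**Theorem 1.** *If Condition* A *holds with $\varepsilon<\varepsilon^*$, then the sequence defined by* (5)–(8) *is bounded and*

$$\limsup_{n\to\infty}\|h(x_n)\|\le\varepsilon. \tag{9}$$

*If Conditions* A *and* B *hold, then, with no restriction on $\varepsilon$,*

$$\limsup_{n\to\infty}\|x_n-x^0\|\le\rho(\varepsilon)\equiv\sup\{\|x-x^0\|:\|h(x)\|\le\varepsilon\}\in[0,\infty]. \tag{10}$$

By a *procedure* we mean any deterministic rule that specifies $x_1$ and gives $x_{n+1}$ as a function of $y_2,\dots,y_{n+1}$. We call it *consistent* if it yields $f(x_n)\to0$ whenever

- the regression function $f$ is continuous and, for some $p\in R^m$, equals $p-x$ outside a compact set, and
- only finitely many errors are nonzero.

Such an $f$ has $\varepsilon^*(f)=\infty$, so (5)–(8) is consistent by Theorem 1.

**Theorem 2.** *Let a consistent procedure be applied to a continuous $h$.*

(i) *For every $p$ with $\|h(p)\|\le\varepsilon$, there are errors satisfying Condition* A *for which $x_n\to p$.*

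(ii) *If $\varepsilon^*<\infty$, there are errors with $\limsup\|\xi_n\|\le\varepsilon^*$ for which $\{x_n\}$ is unbounded. These errors satisfy Condition* A *for every $\varepsilon\ge\varepsilon^*$.*

**Remark 2.** Thus (9), (10) and the threshold $\varepsilon^*$ are optimal for each individual $h$, and one algorithm attains them for all $h$ and $\varepsilon$.

Under Condition B we have $\rho(0)=0$. If $\liminf_{\|x\|\to\infty}\|h(x)\|>0$, then $\rho(\varepsilon)\to0$ as $\varepsilon\to0$, by compactness. Otherwise $\rho(\varepsilon)=\infty$ for all $\varepsilon>0$, and no consistent procedure has a finite error bound that is uniform over the errors allowed by Condition A.

**Theorem 3.** *Suppose that $x^0$ is the only zero of $h$, that $h$ is differentiable at $x^0$, and that all eigenvalues of the Jacobian there have negative real parts. If $u_n=o(1/\log n)$, then* (5)–(8) *makes finitely many truncations and $x_n\to x^0$. In particular, $x_{n+1}=x_n+y_{n+1}/n$ for all large $n$.*

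**Remark 3.** The noise hypothesis of Theorem 3 holds a.s. for martingale differences with bounded second moments. Each search is very long, and we make no claim about efficiency in finite time. Nor do we claim for the new rule that $u_n\to0$ is necessary for convergence.

We turn to the algorithm of [3]. Fix $x_1$, two points $x_1^*,x_2^*$, and positive numbers $M_i\uparrow\infty$. Let $\nu(n)$ be the number of truncations before step $n$. With $\hat x_{n+1}$ as in (7), set

$$x_{n+1}=\begin{cases}\hat x_{n+1}&\text{if }\|\hat x_{n+1}\|\le M_{\nu(n)},\\ x_1^*\text{ or }x_2^*,\text{ as }\nu(n)\text{ is even or odd},&\text{otherwise (a truncation).}\end{cases} \tag{11}$$

Under Condition B, let $G(\varepsilon)$ be the supremum of $\limsup\|x_n-x^0\|$ for (11) over all errors satisfying Condition A. Define

$$F_\varepsilon(z)=\operatorname{conv}\{h(z+u)+u:\ \|u\|\le\varepsilon\}. \tag{12}$$

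A *$\delta$-loop* is a Lipschitz curve $w:[0,T]\to R^m$, with $T>0$ and $w(0)=w(T)$, such that $\operatorname{dist}(\dot w,F_\varepsilon(w))\le\delta$ a.e. Let $\mathcal R_\varepsilon$ be the set of $z$ for which some ball contains, for every $\delta>0$, a $\delta$-loop starting at $z$.

**Theorem 4.** (i) *Let $\varepsilon\ge0$. A point is a limit point of* (11), *for some errors that satisfy Condition* A *and cause finitely many truncations, if and only if it belongs to $\mathcal R_\varepsilon+B_\varepsilon$.*

(ii) *Under Condition* B *there is an $\varepsilon_0>0$, independent of the errors, such that*

$$G(\varepsilon)=\varepsilon+\sup_{z\in\mathcal R_\varepsilon}\|z-x^0\|,\qquad 0\le\varepsilon<\varepsilon_0. \tag{13}$$

(iii) *Under Condition* B, *$G(\varepsilon)\to0$ as $\varepsilon\to0$ if and only if $\mathcal R_\varepsilon$ is bounded for some $\varepsilon>0$.*

In the next two examples $R^2$ is identified with the complex plane. Condition B holds in both, with $x^0=0$ and $v=|x|^2$.

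**Example 1.** Let $h(x)=-\lambda x$ with $\operatorname{Re}\lambda>0$. Then $F_\varepsilon(z)$ is the disc with centre $-\lambda z$ and radius $|1-\lambda|\varepsilon$. Put $r=|1-\lambda|\varepsilon/\operatorname{Re}\lambda$. Along a $\delta$-loop, $d|w|/dt\le\delta-(|w|-r)\operatorname{Re}\lambda$, so $|w|\le r+\delta/\operatorname{Re}\lambda$. The curve $re^{-it\operatorname{Im}\lambda}$ is a $0$-loop. Hence, for $\varepsilon<\varepsilon_0$,

$$G(\varepsilon)=\Big(1+\frac{|1-\lambda|}{\operatorname{Re}\lambda}\Big)\varepsilon,\qquad \rho(\varepsilon)=\frac{\varepsilon}{|\lambda|}.$$

The two constants agree only for real $\lambda\in(0,1]$, and their ratio is unbounded.

For nonreal $\lambda$, a change of step-size alone cannot close the gap. For any positive $a_n\to0$, the sequence $x_n=(\varepsilon/\operatorname{Re}\lambda)\exp(-i\operatorname{Im}\lambda\sum_{j<n}a_j)$ solves $x_{n+1}=x_n+a_ny_{n+1}$ with $|\xi_n|\to\varepsilon$.

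**Example 2.** Let $h(x)=-x+i|x|^2x$. Since $|h(x)|\ge|x|$, the algorithm (5)–(8) gives $\limsup|x_n|\le\varepsilon$ for every $\varepsilon$.

Now let $\varepsilon>0$ and $r\ge1/\varepsilon$. The real part of $h(r+u)+u$ is $-r<0$ at $u=0$, and it is $\varepsilon(r^2+\varepsilon^2)-r>0$ at $u=-i\varepsilon$. So $i\kappa r\in F_\varepsilon(r)$ for some real $\kappa$. Since $F_\varepsilon(e^{i\theta}z)=e^{i\theta}F_\varepsilon(z)$, the curve $re^{i\kappa t}$ is a $0$-loop. By Theorem 4(i),

$$G(\varepsilon)=\infty\qquad\text{for every }\varepsilon>0.$$

Thus the function $g$ of [3, Theorem 1] cannot in general be chosen independently of the sample.

## 3. Finiteness of the number of enlargements

In this section we show that, for $\varepsilon$ below the relevant threshold, each algorithm enlarges its bound only finitely often. We begin with two lemmas on (5)–(8). Since $s_{k+1}>t_k\ge(k+1)s_k$, we have $s_k\ge k!$.

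**Lemma 1.** *Every vertex $q$ sampled in cycle $k$ satisfies*

$$\|Y_k(q)-h(q)\|\le e_k\equiv\Big(1+\frac2k\Big)\sup_{n\ge s_k}\|u_n\|.$$

*If Condition* A *holds and there are infinitely many cycles, then $\limsup e_k\le\varepsilon$.*

**Proof.** Suppose that the sampling of $q$ starts at time $n\ge s_k$, and put $N=(k+1)n$. By (2),

$$\sum_{i=n}^{N-1}\xi_{i+1}=(N-1)u_N-(n-1)u_n=kn\,u_N+(n-1)(u_N-u_n).$$

Dividing by $kn$ gives the first assertion. The second follows because $s_k\to\infty$. ∎

**Lemma 2.** *If there are infinitely many cycles and $\{p_k\}$ is bounded, then $d_k(p_k)\to0$.*

**Proof.** Otherwise there are $\delta>0$ and an infinite set $I$ such that $d_k(p_k)\ge2\delta$ and $1/(k+1)\le\delta$ for $k\in I$. For $j<k$ in $I$, (5) gives $\|p_k-p_j\|\ge2\delta-1/(j+1)\ge\delta$. A bounded subset of $R^m$ cannot contain infinitely many such points. ∎

We shall also use the identity

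$$\hat x_{n+1}-u_{n+1}=(x_n-u_n)+\frac1n\big(h(x_n)+u_n\big), \tag{14}$$

which follows from (7) and $\xi_{n+1}=nu_{n+1}-(n-1)u_n$.

**Theorem 5.** (a) *If Condition* A *holds with $\varepsilon<\varepsilon^*$, then $\sigma\equiv\sup_k\sigma_k<\infty$ for* (5)–(8). *Consequently all but finitely many searches find a balanced cell, and all iterates lie in $K=[-\sigma-1,\sigma+1]^m$.*

(b) *Under Condition* B *there is an $\varepsilon_0>0$, depending only on $h,v,x_1^*,x_2^*$, such that* (11) *makes finitely many truncations whenever Condition* A *holds with $\varepsilon<\varepsilon_0$.*

Part (b) is essentially [3, Theorem 3]. We include a proof to show that $\varepsilon_0$ does not depend on the errors.

**Proof.** (a) Choose $D$ with $\deg(h,D)\ne0$ and $\min_{\partial D}\|h\|>\varepsilon$. Suppose that $\sigma_k\to\infty$. Then there are arbitrarily large $k$ for which $[-\sigma_k,\sigma_k]^m\supset\overline D$ and no cell is balanced. In such a cycle every vertex is sampled exactly once.

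Extend $Y_k$ to $[-\sigma_k,\sigma_k]^m$ by multilinear interpolation on each cell. The extension is continuous, and its value at a point of a cell is a convex combination of its values at the vertices of that cell. By Lemma 1 and the uniform continuity of $h$ near $\overline D$,

$$\max_{\overline D}\|Y_k-h\|\le e_k+o(1)<\min_{\partial D}\|h\|$$

if $k$ is large enough. The linear homotopy from $h$ to $Y_k$ then has no zero on $\partial D$, so $\deg(Y_k,D)\ne0$. Hence $Y_k$ has a zero in $D$. A cell containing this zero is balanced, which is a contradiction.

Thus $\sigma<\infty$. Since every unsuccessful search increases the bound by one, there are finitely many of them. The search points and the $p_k$ lie in $[-\sigma,\sigma]^m$. During run $k$, (8) gives

$$\|x_n-p_k\|_\infty\le1/k. \tag{15}$$

So all iterates lie in $K$.

(b) Take $c>\max(v(x_1^*),v(x_2^*))$. The set $\Sigma=\{c\le v\le c+1\}$ is compact and does not contain $x^0$. Hence there are $\varepsilon_0,\beta>0$ such that, for $\|u\|\le\varepsilon_0$,

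$$v(x_i^*-u)<c\quad(i=1,2),\qquad \langle v_x(z),h(z+u)+u\rangle\le-\beta\quad(z\in\Sigma).$$

Let $\varepsilon<\varepsilon_0$, so that $\|u_n\|\le\varepsilon_0$ for large $n$. Put $z_n=x_n-u_n$. If $v(z_n)\le c+1$, then (14) gives

$$v(\hat x_{n+1}-u_{n+1})=v(z_n)+\frac1n\langle v_x(z_n),h(z_n+u_n)+u_n\rangle+o(1/n),$$

uniformly in such $z_n$. For large $n$ the right side is at most $c+1$, both when $v(z_n)<c$ and when $z_n\in\Sigma$.

Just after a sufficiently late truncation, $v(z_n)<c$. Hence all the subsequent candidates $\hat x_{n+1}$ lie in the bounded set $\{v\le c+1\}+B_{\varepsilon_0}$. If there were infinitely many truncations, the truncation ball would eventually contain this set, and no further truncation could occur. This contradiction proves (b). ∎

## 4. Proofs of Theorems 1–4

**Proof of Theorem 1.** Let $\varepsilon<\varepsilon^*$. Boundedness is given by Theorem 5(a). We prove (9) in two cases.

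*Finitely many cycles.* Every search ends, so the last run, say run $k$, is infinite. Write $t=t_k$. By (8), $\|x_n-x_j\|_\infty\le r_{k,j}$ for $n\ge j\ge t$, and $r_{k,j}\to0$ as $j\to\infty$. Hence $x_n$ has a limit $\bar x$. Summation by parts gives

$$\frac1n\sum_{i=t}^n y_{i+1}=\frac1n\sum_{i=t}^n i(x_{i+1}-x_i)=x_{n+1}-\frac{t-1}{n}x_t-\frac1n\sum_{i=t}^nx_i\to0.$$

By (1), $u_n\to-h(\bar x)$. Therefore $\|h(\bar x)\|\le\varepsilon$.

*Infinitely many cycles.* Let $\omega$ be the modulus of continuity of $h$ on $K$. For large $k$, the point $p_k$ is the centre of a balanced cell. Thus

$$\sum_q\lambda_qY_k(q)=0 \tag{16}$$

for some convex weights $\lambda_q$ on the vertices of that cell. By Lemma 1, $\|h(p_k)\|\le e_k+\omega(2^{-k}\sqrt m)$, and so

$$\limsup_{k\to\infty}\|h(p_k)\|\le\varepsilon. \tag{17}$$

If $x_n$ belongs to run $k$, then (15) gives

$$\|h(x_n)\|\le\|h(p_k)\|+\omega(\sqrt m/k). \tag{18}$$

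Suppose instead that $x_n$ belongs to search $k$, with $k$ large. Then $x_n$ is a vertex of a cell examined no later than the cell centred at $p_k$. The centre $c$ of the former cell therefore satisfies $d_k(c)\le\delta_k\equiv d_k(p_k)$. By (5), there is $j<k$ with

$$\|c-p_j\|\le\delta_k,\qquad j+1\ge1/\delta_k .$$

Consequently

$$\|h(x_n)\|\le\sup_{j+1\ge1/\delta_k}\|h(p_j)\|+\omega(\delta_k+2^{-k}\sqrt m). \tag{19}$$

By Lemma 2, $\delta_k\to0$. Now (9) follows from (17)–(19).

Finally, assume Conditions A and B. If $\rho(\varepsilon)=\infty$, then (10) is trivial. Otherwise (4), with $r>\rho(\varepsilon)$, shows that $\varepsilon<\varepsilon^*$. Then $\{x_n\}$ is bounded and its limit points lie in $\{\|h\|\le\varepsilon\}$. This proves (10). ∎

For Theorem 2 we use Hopf's extension theorem [19, Chapter 5]: for $m\ge2$, a continuous map of degree zero from the boundary of a compact connected oriented smooth $m$-manifold to $S^{m-1}$ extends continuously to the manifold. It has the following consequence.

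(H) *Let $V\subset R^m$ be bounded, open and connected, and let $q\in V$. Let $\psi:\overline V\to R^m$ be continuous, with no zero on $\partial V$. Then $\psi|_{\partial V}$ has a continuous extension to $\overline V$ with no zero except possibly $q$. If $\deg(\psi,V)=0$, it has one with no zero.*

For $m=1$ this is elementary. For $m\ge2$, choose a compact connected smooth domain $N\subset V$ whose interior contains $q$ and the zeros of $\psi$. The map $\psi/\|\psi\|$ on $\partial N$ has degree $\deg(\psi,V)$. If this is zero, extend the map to $N$ by Hopf's theorem. If not, remove a small ball about $q$ and prescribe on its boundary a map that makes the total degree zero. Apply Hopf's theorem to the remaining domain, and fill in the ball radially with a single zero at $q$. In either case, multiply by a positive continuous function equal to $\|\psi\|$ on $\partial N$, and keep $\psi$ outside $N$. This proves (H).

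**Lemma 3.** *If $\varepsilon^*<\infty$, then for all $R,\eta>0$ there is a continuous $f:B_R\to R^m\setminus\{0\}$ with $\|f-h\|\le\varepsilon^*+4\eta$ on $B_R$.*

**Proof.** Choose a continuous $\psi$, with $\|\psi-h\|\le\eta$ on $B_{R+1}$, that has no zero on the sphere $\|x\|=R+1$. To obtain it, approximate $h$ by a smooth map and subtract a small vector outside the image of the sphere, which is a null set. Put

$$b=\varepsilon^*+2\eta,\qquad W=\{x:\|x\|<R+1,\ \|\psi(x)\|<b\}.$$

The zeros of $\psi$ in $B_{R+1}$ form a compact subset of $W$, so they lie in finitely many components $V$ of $W$. At each point of $\partial V$, either $\|\psi\|=b$ or $\|x\|=R+1$. In particular, $\psi\ne0$ on $\partial V$.

If $V\subset B_R$, then $\|\psi\|=b>\eta$ and $\|h\|\ge\varepsilon^*+\eta$ on $\partial V$. By homotopy and (3), $\deg(\psi,V)=\deg(h,V)=0$. Using (H), replace $\psi$ in $V$ by an extension without zeros. If $V\not\subset B_R$, choose $q\in V\setminus B_R$ and replace $\psi$ in $V$ by an extension that vanishes at most at $q$.

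We obtain a continuous map $\varphi$ that has no zero in $B_R$ and equals $\psi$ wherever $\|\psi\|\ge b$. On $B_R$ set

$$f=\big(\eta+\max(\|\psi\|-b,0)\big)\frac{\varphi}{\|\varphi\|}.$$

Where $\|\psi\|\ge b$, we have $\|f-\psi\|=b-\eta$. Elsewhere $\|f-\psi\|\le b+\eta$. Hence $\|f-h\|\le b+2\eta=\varepsilon^*+4\eta$. ∎

**Proof of Theorem 2.** (i) Apply the procedure to $f(x)=p-x$ with no errors. Its iterates converge to $p$. The same measurements, and hence the same iterates, arise from $h$ with the errors $\xi_{n+1}=p-x_n-h(x_n)$. These converge to $-h(p)$, so Condition A holds.

(ii) By Lemma 3 and Tietze's theorem, for each integer $j\ge1$ there is a continuous $f_j:R^m\to R^m$ that equals $-x$ outside a compact set and satisfies

$$f_j\ne0,\qquad\|f_j-h\|\le\varepsilon^*+1/j\qquad\text{on }B_j.$$

We define the measurements in stages, starting at $n_1=1$. At the first time $n_l$ of stage $l$, choose an integer $j_l\ge\max(l,\|x_{n_l}\|)$. Return $y_{n+1}=f_{j_l}(x_n)$ for as long as $x_n\in B_{j_l}$. Let $n_{l+1}$ be the first later time at which $x_n\notin B_{j_l}$.

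Suppose that stage $l$ never ends. Then the whole measurement sequence is one for $f_{j_l}$ with finitely many nonzero errors. Consistency gives $f_{j_l}(x_n)\to0$, which is impossible in $B_{j_l}$.

Hence every stage ends, and $\|x_{n_{l+1}}\|>l$. Relative to $h$, the errors in stage $l$ have norm at most $\varepsilon^*+1/l$. ∎

**Proof of Theorem 3.** Let $H$ be the Jacobian at $x^0$. It is nonsingular, so $\varepsilon^*>0$. Theorem 1 with $\varepsilon=0$ gives $x_n\to x^0$. Suppose that there are infinitely many cycles.

The Liapunov matrix equation for $H$ provides an inner-product norm $|\cdot|$ and an $\alpha>0$ such that

$$|z+Hz/n|\le(1-3\alpha/n)|z|$$

for all $z$ and all large $n$. For large $n$ we also have $|h(x_n)-H(x_n-x^0)|\le\alpha|x_n-x^0|$. Put

$$z_n=x_n-x^0-u_n,\qquad \hat z_{n+1}=\hat x_{n+1}-x^0-u_{n+1}.$$

By (14), there is a constant $C$ such that, throughout every sufficiently late run,

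$$|\hat z_{n+1}|\le\Big(1-\frac{2\alpha}n\Big)|z_n|+\frac Cn|u_n|. \tag{20}$$

For large $k$ we have $\log t_k\ge\log s_k\ge k$. Hence $e_k=o(1/k)$. Since $p_k\to x^0$, expanding $h$ in (16) gives

$$0=H(p_k-x^0)+o(|p_k-x^0|)+O(2^{-k})+o(1/k),$$

and so $|p_k-x^0|=o(1/k)$. Moreover, $1/\log n\le r_{k,n}$ for $n\ge t_k$. Thus there are $\theta_k\to0$ with

$$|p_k-x^0|\le\theta_kr_{k,t_k},\qquad|u_n|\le\theta_kr_{k,n}\quad(n\ge t_k). \tag{21}$$

Fix a large $k\ge1/\alpha$. Write $r_n=r_{k,n}$ and $L=\max(2,C/\alpha)$. From $1/r_{n+1}\le1/r_n+1/n$ and $r_n\le1/k$ we get $r_{n+1}\ge(1-\alpha/n)r_n$.

We show by induction that run $k$ reaches every time $n\ge t_k$, with $|z_n|\le L\theta_kr_n$. This holds at $t_k$ by (21). If it holds up to time $n$, then (20) and (21) give

$$|\hat z_{n+1}|\le L\theta_k(1-\alpha/n)r_n\le L\theta_kr_{n+1}.$$

Hence, for $t_k\le j\le n$,

$$|\hat x_{n+1}-x_j|\le(L+1)\theta_k(r_{n+1}+r_j)\le2(L+1)\theta_kr_j.$$

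By equivalence of norms, this implies $\hat x_{n+1}\in Q_n$ if $k$ was chosen large enough. So no truncation occurs and $z_{n+1}=\hat z_{n+1}$, which completes the induction. Run $k$ is therefore infinite, a contradiction. ∎

**Proof of Theorem 4.** The sets $F_\varepsilon(z)$ are compact and convex. On bounded sets of $z$ they are bounded, and they are uniformly continuous in the Hausdorff metric. Put $\tau_n=\sum_{i<n}1/i$.

(i) *Necessity.* Suppose that Condition A holds and that there are finitely many truncations. Then $z_n=x_n-u_n$ is bounded. For large $n$, (14) reads

$$z_{n+1}=z_n+\frac1n\big(h(z_n+u_n)+u_n\big).$$

Let $\zeta$ be the piecewise linear curve with $\zeta(\tau_n)=z_n$. Since $\operatorname{dist}(u_n,B_\varepsilon)\to0$ and $z_{n+1}-z_n\to0$,

$$\operatorname{dist}\big(\dot\zeta(t),F_\varepsilon(\zeta(t))\big)\to0\qquad(t\to\infty,\ t\notin\{\tau_n\}). \tag{22}$$

Let $x$ be a limit point of $\{x_n\}$. Along a subsequence, $u_n\to u\in B_\varepsilon$ and $z_n\to z=x-u$.

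Given $\eta\in(0,1)$, choose times $a$ and $b\ge a+1$ such that $\zeta(a)$ and $\zeta(b)$ are within $\eta$ of $z$, and the distance in (22) is at most $\eta$ on $[a,b]$. Let $\ell$ be the affine function with $\ell(a)=z-\zeta(a)$ and $\ell(b)=z-\zeta(b)$. Then $\|\ell\|\le\eta$ and $\|\dot\ell\|\le2\eta$ on $[a,b]$. After a shift of time, $\zeta+\ell$ is a $\delta$-loop starting at $z$. It lies in a ball independent of $\eta$, and $\delta\to0$ as $\eta\to0$. Thus $z\in\mathcal R_\varepsilon$.

*Sufficiency.* Let $z\in\mathcal R_\varepsilon$ and $u\in B_\varepsilon$. Take $1/j$-loops starting at $z$, for $j=1,2,\dots$, all in one ball. Join them, repeating each until it has lasted at least one unit of time. This gives a bounded Lipschitz curve $w$ on $[0,\infty)$ that returns to $z$ at arbitrarily large times.

Put $z_n=w(\tau_n)$. The vector $n(z_{n+1}-z_n)$ is the mean of $\dot w$ over $[\tau_n,\tau_{n+1}]$. By the convexity and continuity of $F_\varepsilon$,

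$$n(z_{n+1}-z_n)=f_n+b_n,\qquad f_n\in F_\varepsilon(z_n),\quad b_n\to0.$$

Choose an infinite set $J$ of integers along which $z_n\to z$, and which has only $O(\sqrt n)$ elements below $n$. We define $\mu_n\in B_\varepsilon$ recursively, writing

$$a_n=f_n-h(z_n+\mu_n)-\mu_n,\qquad E_n=\sum_{i\le n,\ i\notin J}a_i .$$

For $n\in J$ take $\mu_n=u$. For $n\notin J$, let $\mu_n$ maximize $\langle E_{n-1},h(z_n+\mu)+\mu\rangle$ over $\mu\in B_\varepsilon$. In the latter case $\langle E_{n-1},a_n\rangle\le0$, because $f_n\in F_\varepsilon(z_n)$. Hence $\|E_n\|^2\le\|E_{n-1}\|^2+\|a_n\|^2$. The $a_n$ are bounded, so $E_n=O(\sqrt n)$ and $\sum_{i\le n}a_i=O(\sqrt n)$.

Set $\tilde x_n=z_n+\mu_n$ and

$$\xi_{n+1}=n(\tilde x_{n+1}-\tilde x_n)-h(\tilde x_n)=a_n+b_n+n\mu_{n+1}-(n-1)\mu_n.$$

Then $u_{n+1}=\mu_{n+1}+o(1)$, so Condition A holds. The sequence $\tilde x_n$ is bounded, satisfies the untruncated recursion, and tends to $z+u$ along $J$.

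It remains to bring (11) onto this sequence. Replace the first few errors by vectors large enough to cause truncations, until the bound exceeds $\sup_n\|\tilde x_n\|$. Choose the next error so that $x_N=\tilde x_N$ at the resulting time $N$. From then on $x_n=\tilde x_n$, with no further truncation. Changing finitely many errors does not affect Condition A. This proves (i).

(ii) Take $\varepsilon_0$ from Theorem 5(b). For $\varepsilon<\varepsilon_0$, every error sequence satisfying Condition A causes finitely many truncations, and so gives bounded iterates. Also $x^0\in\mathcal R_\varepsilon$, since $0\in F_\varepsilon(x^0)$. By (i), $G(\varepsilon)$ is the supremum of $\|z+u-x^0\|$ over $z\in\mathcal R_\varepsilon$ and $u\in B_\varepsilon$. This is (13).

(iii) Necessity follows from (13). Conversely, suppose that $\mathcal R_{\varepsilon_1}\subset\{v\le c\}$ for some $\varepsilon_1,c>0$. Since $\mathcal R_\varepsilon$ increases with $\varepsilon$, the same inclusion holds for all $\varepsilon\le\varepsilon_1$.

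Let $0<a<c$. By Condition B and compactness, there is $\beta>0$ such that, for all sufficiently small $\varepsilon$ and $\delta$, every $\delta$-loop satisfies

$$\frac{d}{dt}v(w(t))\le-\beta\qquad\text{for a.e. } t\text{ with } a\le v(w(t))\le c+1.$$

If such a loop started at a point $z$ with $a<v(z)\le c$, then $v(w(t))$ would at once fall below $v(z)$ and could never regain that value. This contradicts $w(T)=z$. Hence $\mathcal R_\varepsilon\subset\{v\le a\}$ for all small $\varepsilon$. The sets $\{v\le a\}$ shrink to $\{x^0\}$ as $a\to0$, so (13) gives $G(\varepsilon)\to0$. ∎
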